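\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}\def\cZ{\mathcal{Z}}
\def\cH{\mathcal{H}}\def\cD{\mathcal{D}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}
\def\eps{\epsilon}\def\Ex{\mathbf{E}}\def\reals{\mathbf{R}}
\def\hR{\widehat{R}}\def\hP{\widehat{P}}\def\hL{\widehat{L}}

\title{Minimax Rates for Certifying Distributional Individual Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately distributional individual fairness can be measured on the data that was used to train a model. We first prove a relative-error generalization bound for the transport regularizer of Yurochkin and Sun. It holds for all transport budgets simultaneously, and it needs neither a bounded input space nor a finite entropy integral. We then show that no estimator does better in the worst case, up to a universal constant, for any prescribed metric entropy function. Finally, we specialize to linear models, ReLU networks and nonparametric classes. For the first two, on bounded input spaces, the sample size needed for a certificate does not depend on the fairness tolerance.
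\end{abstract}

\section{Introduction}

Individual fairness asks a machine learning model to give similar outputs to similar people \citep{dwork}. \citet{sensei} introduced an average-case form of this requirement, distributional individual fairness (DIF), and a training method for it called SenSeI. A model $h$ is $(\eps,\delta)$-DIF if an adversary who moves the inputs by $\eps$ on average can change the outputs by at most $\delta$ on average. The largest achievable change is denoted by $R_\eps(h)$, and SenSeI penalizes its empirical version $\hR_\eps(h)$. Their main result (Theorem 3.1 there) states that, with probability at least $1-t$,
\begin{equation}\label{eq:old}
\sup_{h\in\cH}|\hR_\eps(h)-R_\eps(h)|\le\frac{48\big(J(\cD)+D_\cX D_\cY/\eps\big)}{\sqrt n}+D_\cY\sqrt{\frac{\log(2/t)}{2n}}.
\end{equation}
Here $J(\cD)$ is an entropy integral of the model class, and $D_\cX,D_\cY$ are the diameters of the input and output spaces.

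A fairness certificate is most useful when $\eps$ and $\delta$ are small. In that regime \eqref{eq:old} asks for order $\eps^{-2}\delta^{-2}$ samples. We show that, for a parametric class, the right order is $\min\{\eps^{-1},\delta^{-1}\}$, and we find the corresponding rate for every entropy function. The paper makes four contributions:

\begin{enumerate}
\item we bound $|\hR_\eps(h)-R_\eps(h)|$ relative to $\max\{R_\eps(h),\delta\}$, uniformly in $h$ and $\eps$, for every totally bounded class (Theorem \ref{thm:upper});
\item we prove a lower bound for all estimators that matches it, with no logarithmic gap, in the sample size, budget, tolerance, diameters, confidence level and entropy function (Theorem \ref{thm:lower});
\item we show that the term $48D_\cX D_\cY/\eps$ in \eqref{eq:old} can be replaced by $27D_\cY$, leaving the rest unchanged (Proposition \ref{prop:additive});
\item we obtain purely multiplicative guarantees for linear models, at the optimal sample size, and for ReLU networks, in both cases with unconstrained weights (Section \ref{sec:examples}).
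\end{enumerate}

\section{Certifying distributional individual fairness}

\subsection{The fair regularizer and its dual}

Let $\cX$ be a Polish space with a continuous pseudo-metric $d_\cX$, and let $(\cY,d_\cY)$ be a metric space. We allow pseudo-metrics because fair metrics typically ignore sensitive directions. Let $D_\cX,D_\cY\in(0,\infty]$ be upper bounds on the two diameters. The class $\cH$ consists of continuous maps $h:\cX\to\cY$ for which $d_h(x,x')\triangleq d_\cY(h(x),h(x'))$ is bounded. The inputs have law $P$, and $\hP$ is the empirical law of $n$ independent draws. We write $Pf$ for $\int f\,dP$.

\begin{definition}[\citealp{sensei}]
For $\eps>0$ and a bounded continuous $g:\cX\times\cX\to[0,\infty)$, let
\[
R_\eps(g)\triangleq\sup\big\{\Ex_\Pi[g(X,X')]\;:\;\Ex_\Pi[d_\cX(X,X')]\le\eps,\ \Pi(\cdot,\cX)=P\big\},
\]
where $\Pi$ ranges over probability measures on $\cX\times\cX$. Define $\hR_\eps(g)$ in the same way from $\hP$. We abbreviate $R_\eps(d_h)$ to $R_\eps(h)$, and likewise for $\hR_\eps$. The model $h$ is $(\eps,\delta)$-DIF if $R_\eps(h)\le\delta$.
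\end{definition}

We use the dual representation
\begin{equation}\label{eq:dual}
R_\eps(g)=\inf_{\lambda\ge0}\{\lambda\eps+Pr_\lambda(g)\},\qquad r_\lambda(g)(x)\triangleq\sup_{x'\in\cX}\{g(x,x')-\lambda d_\cX(x,x')\},
\end{equation}
which holds for every input law, including $\hP$. \citet{sensei} prove it for $g=d_h$. In the present generality it is the duality theorem for optimal transport balls \citep{blanchet,zhang}, applied on $\cX\times\cX$ with the first coordinate frozen.

\subsection{Average-case versus worst-case disparity}

The adversary may spend its budget on moving a few individuals very far. The regularizer therefore controls the largest disparity between any two inputs.

\begin{proposition}\label{prop:osc}
If $D_\cX<\infty$, then $\|d_h\|_\infty\le2\max\{1,D_\cX/\eps\}\,R_\eps(h)$ for every $h$ and $P$.
\end{proposition}

This is the only way in which $D_\cX/\eps$ enters our upper bounds. The ratio limits the range of a fair model. When it is large we fall back on $\|d_h\|_\infty\le D_\cY$.

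\subsection{Related work}

One line of work compares empirical and population Wasserstein robust risks. The proof of \eqref{eq:old} follows \citet{lee}: it confines $\lambda$ to an interval and covers that interval, which produces the inverse power of the budget. The closest later result we know is that of \citet{birrell}. Their additive bound does not depend on the budget, but it assumes Lipschitz losses and a growth condition on the cost, and it depends on the Lipschitz constant and the size of the cost. \citet{angao} and \citet{gao} work under transportation-information inequalities, and the former also give ratio bounds for gradient-norm regularizers. \citet{azizian} and \citet{lemalick} bound the population risk by the empirical robust risk for suitable ranges of radii. Our main bound assumes no Lipschitz continuity and nothing about $P$. It improves as the model becomes fairer, and it has a matching lower bound.

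A second line concerns audits of a given model. \citet{xue} and \citet{maity} develop asymptotic inference for individual fairness. \citet{wicker} compute bounds on the empirical value of a related distributional criterion. Our question is the statistical error uniformly over a class, which is what matters when the same data serve for training and certification.

Our methods come from a third line, on relative deviations of empirical processes \citep{lls,gine}. We borrow chaining with brackets from \citet{ossiander} and the passage to a star-shaped hull from \citet{bbm}. Averages of monotone random functions are known to concentrate like empirical distribution functions (see \citealp{anton}), and we exploit this in the variable $\lambda$. Integrals of log covering numbers without a square root appear in realizable online regression \citep{doron}. Moving a small mass a long way is a familiar device for bounding robust risks from below (e.g.\ \citealp{chu}), and we use the resulting inequality as sensitivity bounds are used for coresets \citep{langberg}.

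\section{Generalization of the fair regularizer}\label{sec:theory}

This section states the upper bound, its consequences for certification, and the lower bound. The proofs are in Appendix \ref{sec:proofs}.

\paragraph{Notation} The letters $C,c$ denote positive universal constants that may change from line to line. Let $\cD\triangleq\{d_h:h\in\cH\}$. Let $N(\cD,u)$ be the least number of closed sup-norm balls of radius $u$, centered in $\cD$, that cover $\cD$, and let $J(\cD)\triangleq\int_0^\infty\sqrt{\log N(\cD,u)}\,du$. An \emph{entropy function} is a nonincreasing map $H:(0,\infty)\to[0,\infty)$. For $t\in(0,1)$, put $H_t\triangleq H+\log(e/t)$. Given a smallest budget $\eps_0\ge0$ and a finite tolerance $0<\delta\le D_\cY$, define
\[
\kappa\triangleq\max\{1,D_\cX/\eps_0\}\in[1,\infty],\qquad B\triangleq\min\{D_\cY,2\kappa\delta\}.
\]
Note that $B\ge\delta$. We assume $B<\infty$, which holds as soon as one of $D_\cY$ and $\kappa$ is finite. The rate is
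\begin{equation}\label{eq:eta}
\eta\triangleq\underbrace{\bigg(\frac1{n\delta}\int_\delta^BH_t(u)\,du\bigg)^{1/2}}_{\eta_1}+\underbrace{\frac1\delta\int_0^\delta\min\bigg\{1,\sqrt{\frac{H_t(u)}n}\bigg\}du}_{\eta_2}.
\end{equation}

\begin{theorem}[upper bound]\label{thm:upper}
Let $H$ be an entropy function with $\log N(\cD,u)\le H(u)$ for all $u>0$. With probability at least $1-t$, for all $h\in\cH$ and all positive $\eps\ge\eps_0$,
\[
|\hR_\eps(h)-R_\eps(h)|\le C(\eta+\eta^2)\max\{R_\eps(h),\delta\}.
\]
\end{theorem}

Scales below $\delta$ contribute a truncated Dudley integral to \eqref{eq:eta}. At scales above $\delta$ the square root moves outside the integral. This happens because we approximate each function from below, so that the links of the chain are nonnegative and their means add up to at most $\delta$. Scales above $B$ do not contribute, by Proposition \ref{prop:osc}. Jensen's inequality gives the simpler estimate
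\begin{equation}\label{eq:simple}
\eta^2\le\frac2{n\delta}\int_0^BH_t(u)\,du.
\end{equation}

Write $\gamma=C(\eta+\eta^2)$ for the factor in the theorem, and suppose $\gamma<1/2$. Two statements follow directly on the event of the theorem.
\begin{enumerate}
\item The test $\hR_\eps(h)\le(1-\gamma)\delta$ accepts only $(\eps,\delta)$-DIF models, and it accepts every $(\eps,(1-2\gamma)\delta)$-DIF model. Both $h$ and $\eps\ge\eps_0$ may be chosen after seeing the data.
\item Let $L$ be a risk and $\hL$ its empirical version. Any minimizer $\hat h$ of the SenSeI objective $\hL+\rho\hR_\eps$ satisfies, for all $h\in\cH$,
\[
L(\hat h)+\rho(1-\gamma)R_\eps(\hat h)\le L(h)+\rho(1+\gamma)R_\eps(h)+2\rho\gamma\delta+2\sup\nolimits_{\cH}|\hL-L|.
\]
\end{enumerate}

The next theorem shows that replacing $\hR_\eps$ by another statistic cannot improve on \eqref{eq:eta}. It places no regularity condition on $H$.

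\begin{theorem}[lower bound]\label{thm:lower}
Fix $n\ge1$, $t\in(0,1/8]$, finite $\eps,D_\cX,D_\cY>0$, $\delta\in(0,D_\cY]$, and any entropy function $H$. Define $\eta$ with $\eps_0=\eps$. There exist a finite metric space $\cX$ of diameter at most $D_\cX$, a finite class $\cH$ of maps $\cX\to[0,D_\cY]$ with $\log N(\cD,\cdot)\le H$, and a finite set of input laws under which all models in $\cH$ are $(\eps,\delta)$-DIF, with the following property. For every estimator $\widetilde R$ based on $n$ samples, under one of these laws,
\[
\max_{h\in\cH}|\widetilde R(h)-R_\eps(h)|\ge c\,\delta\min\{\eta,1\}\quad\text{with probability at least }t.
\]
\end{theorem}

Thus, when $\eta\le1$, the minimax error on $(\eps,\delta)$-DIF models has order exactly $\delta\eta$, and $\hR_\eps$ attains it. When $\eta>1$, every estimator errs by a constant fraction of the tolerance in the worst case.

Taking $\delta=D_\cY$ and $\eps_0=0$ in Theorem \ref{thm:upper} gives an additive bound that is free of $\eps$ and $D_\cX$. For comparison with \eqref{eq:old}, we record a version with explicit constants.

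\begin{proposition}\label{prop:additive}
If $D_\cY$ and $J(\cD)$ are finite, then with probability at least $1-t$,
\[
\sup_{\eps>0}\,\sup_{h\in\cH}|\hR_\eps(h)-R_\eps(h)|\le\frac{48J(\cD)+27D_\cY}{\sqrt n}+D_\cY\sqrt{\frac{\log(2/t)}{2n}}.
\]
\end{proposition}

This is smaller than \eqref{eq:old} for every $\eps\le D_\cX$. For larger $\eps$ the transport constraint is vacuous.

\section{Three families of models}\label{sec:examples}

In this section the budget $\eps=\eps_0>0$ is fixed, so $\kappa=\max\{1,D_\cX/\eps\}$.

\subsection{Linear models}

Suppose $\cY$ is a normed space and $\cH$ is a vector space, for instance the linear heads on a fixed representation. There is no norm constraint, so \eqref{eq:old} does not apply. We obtain the multiplicative guarantee
\begin{equation}\label{eq:mult}
(1-\gamma)R_\eps(h)\le\hR_\eps(h)\le(1+\gamma)R_\eps(h)\quad\text{for all }h\in\cH,
\end{equation}
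which gives certificates at all tolerances at once.

\begin{corollary}\label{cor:linear}
Let $\dim\cH\le d$ with $d\ge1$, and let $\kappa<\infty$ and $\gamma\in(0,1)$. Then \eqref{eq:mult} holds with probability at least $1-t$ if
\[
n\ge C\kappa\,\big(d+\log(1/t)\big)/\gamma^2.
\]
Conversely, let $t\le1/8$, $\gamma\le c$ and $n\le c\kappa(d+\log(1/t))/\gamma^2$. Then there are an input space of diameter at most $D_\cX$ and a linear class of dimension at most $d$ for which no estimator satisfies \eqref{eq:mult} with probability greater than $1-t$ under all input laws.
\end{corollary}

\subsection{ReLU networks}

A similar guarantee holds for any fixed ReLU architecture with arbitrary weights. Here we combine our reduction to the dual functions with the pseudo-dimension bound of \citet{lls}.

\begin{proposition}\label{prop:relu}
Let $\cX$ be a compact semi-algebraic set, $d_\cX$ semi-algebraic, $D_\cX<\infty$ and $\cY$ Euclidean. Let $\cH=\{h_\theta:\theta\in\reals^W\}$, where $(\theta,x)\mapsto h_\theta(x)$ is continuous and semi-algebraic. There is a finite $V$, depending only on this map and on $(\cX,d_\cX)$, such that for $\gamma\in(0,1)$, \eqref{eq:mult} holds with probability at least $1-t$ if $n\ge C\kappa(V\log(2\kappa)+\log(1/t))/\gamma^2$.
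\end{proposition}

\subsection{Nonparametric classes}

Let $D_\cY=1$ and $H(u)=u^{-p}$, as for H\"older classes. Table \ref{tab:rates} evaluates \eqref{eq:eta}. Besides the usual transition at $p=2$, there is one at $p=1$. The budget affects the rate only when $p\le1$. For $p<1$ and fixed $\kappa$, tolerances far below $1/n$ can be certified. In comparison, \eqref{eq:old} gives an error of order $\kappa/\sqrt n$ at every tolerance when $p<2$, and no bound when $p\ge2$.

\begin{table}[h]
\centering
\caption{Orders of magnitude for $H(u)=u^{-p}$, with $B=\min\{1,2\kappa\delta\}$ and constants depending on $p$ and $t$. The last column is the order of the smallest $\delta$ for which $\eta$ is below a fixed small constant.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
entropy exponent & $\delta\eta$ for $n^{-1/p}\le\delta\le1$ & smallest tolerance\\
\midrule
$0<p<1$ & $\sqrt{\delta B^{1-p}/n}$ & $\min\{1/n,\ (\kappa^{1-p}/n)^{1/p}\}$\\
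$p=1$ & $\sqrt{\delta\log(eB/\delta)/n}$ & $\log(e\min\{\kappa,n\})/n$\\
$1<p<2$ & $\delta^{1-p/2}/\sqrt n$ & $n^{-1/p}$\\
$p=2$ & $\log(e\delta\sqrt n)/\sqrt n$ & $n^{-1/2}$\\
$p>2$ & $n^{-1/p}$ & $n^{-1/p}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Summary and discussion}

We identified the minimax error of estimating the fair regularizer uniformly over a class with a given entropy function, and we showed that the statistic already used by SenSeI attains it. The error stays bounded as the budget shrinks, and for linear models and ReLU networks it is proportional to the unfairness being measured. The lower bound is a worst case over classes with the given entropy, so a particular class may admit a better rate. We do not claim that Proposition \ref{prop:relu} is sharp. Like \eqref{eq:old}, our results concern the exact value of $\hR_\eps(h)$. A certificate stays valid if this value is replaced by a computed upper bound, but not if it is replaced by the outcome of a local search.

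\begin{thebibliography}{99}\small
\bibitem[An and Gao(2021)]{angao} Y.~An and R.~Gao. Generalization bounds for (Wasserstein) robust optimization. \emph{NeurIPS}, 2021.
\bibitem[Anton and Tourky(2023)]{anton} T.~Anton and R.~Tourky. The optimal sub-Gaussian normalisation for randomised monotone functions. arXiv:2312.01265, 2023.
\bibitem[Azizian et~al.(2023)]{azizian} W.~Azizian, F.~Iutzeler and J.~Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. \emph{NeurIPS}, 2023.
\bibitem[Bartlett et~al.(2005)]{bbm} P.~Bartlett, O.~Bousquet and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33, 2005.
\bibitem[Birrell and Shen(2026)]{birrell} J.~Birrell and X.~Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.
\bibitem[Blanchet and Murthy(2019)]{blanchet} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research}, 44, 2019.
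\bibitem[Chu(2026)]{chu} H.~T.~M. Chu. Concave certificates: geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311, 2026.
\bibitem[Doron-Arad et~al.(2026)]{doron} I.~Doron-Arad, I.~Mehalel and E.~Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.
\bibitem[van den Dries(1998)]{dries} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[Dwork et~al.(2012)]{dwork} C.~Dwork, M.~Hardt, T.~Pitassi, O.~Reingold and R.~Zemel. Fairness through awareness. \emph{ITCS}, 2012.
\bibitem[Gao(2023)]{gao} R.~Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. \emph{Operations Research}, 71, 2023.
\bibitem[Gin\'e and Koltchinskii(2006)]{gine} E.~Gin\'e and V.~Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Annals of Probability}, 34, 2006.
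\bibitem[Langberg and Schulman(2010)]{langberg} M.~Langberg and L.~Schulman. Universal $\eps$-approximators for integrals. \emph{SODA}, 2010.
\bibitem[Le and Malick(2024)]{lemalick} T.~Le and J.~Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981, 2024.
\bibitem[Lee and Raginsky(2018)]{lee} J.~Lee and M.~Raginsky. Minimax statistical learning with Wasserstein distances. \emph{NeurIPS}, 2018.
\bibitem[Li et~al.(2001)]{lls} Y.~Li, P.~Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62, 2001.
\bibitem[Maity et~al.(2021)]{maity} S.~Maity, S.~Xue, M.~Yurochkin and Y.~Sun. Statistical inference for individual fairness. \emph{ICLR}, 2021.
\bibitem[Ossiander(1987)]{ossiander} M.~Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability}, 15, 1987.
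\bibitem[Tsybakov(2009)]{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wicker et~al.(2023)]{wicker} M.~Wicker, V.~Piratla and A.~Weller. Certification of distributional individual fairness. arXiv:2311.11911, 2023.
\bibitem[Xue et~al.(2020)]{xue} S.~Xue, M.~Yurochkin and Y.~Sun. Auditing ML models for individual bias and unfairness. \emph{AISTATS}, 2020.
\bibitem[Yurochkin and Sun(2021)]{sensei} M.~Yurochkin and Y.~Sun. SenSeI: sensitive set invariance for enforcing individual fairness. \emph{ICLR}, 2021. arXiv:2006.14168.
\bibitem[Zhang et~al.(2025)]{zhang} L.~Zhang, J.~Yang and R.~Gao. A short and general duality proof for Wasserstein distributionally robust optimization. \emph{Operations Research}, 73, 2025.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $u_k\triangleq B2^{-k}$ for $k\ge0$, and $\phi(y)\triangleq\min\{1,\sqrt{y/n}\}$. The function $\phi$ is nondecreasing and subadditive. For bounded continuous $g,g'\ge0$, the definition of $r_\lambda$ gives the following facts.
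\begin{itemize}
\item We have $0\le r_\lambda(g)\le\|g\|_\infty$. The function $r_\lambda(g)$ is lower semicontinuous, hence Borel.
\item If $g'\le g\le g'+b$, then $r_\lambda(g')\le r_\lambda(g)\le r_\lambda(g')+b$.
\item For each $x$, the map $\lambda\mapsto r_\lambda(g)(x)$ is nonincreasing. It is finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous. By bounded convergence, $\lambda\mapsto Pr_\lambda(g)$ is continuous too.
\end{itemize}

\subsection{Two deterministic facts}

\begin{proof}[Proof of Proposition \ref{prop:osc}]
Fix $x_1,x_2\in\cX$ and let $\alpha=\min\{1,\eps/D_\cX\}$. Independently of $X$, set $X'=x_1$ or $X'=x_2$ with probability $\alpha/2$ each, and set $X'=X$ otherwise. The expected cost is at most $\alpha D_\cX\le\eps$. By the triangle inequality,
\[
R_\eps(h)\ge\tfrac\alpha2\,\Ex[d_h(X,x_1)+d_h(X,x_2)]\ge\tfrac\alpha2\,d_h(x_1,x_2).\qedhere
\]
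\end{proof}

The second fact says that only dual functions with small mean need to be controlled.

\begin{lemma}\label{lem:transfer}
Suppose $|(\hP-P)r_\lambda(g)|\le\Delta$ for all $\lambda\ge0$ with $Pr_\lambda(g)\le\delta$. Then $|\hR_\eps(g)-R_\eps(g)|\le\Delta$ for all $\eps>0$ with $R_\eps(g)\le\delta$.
\end{lemma}

\begin{proof}
Write $r_\lambda=r_\lambda(g)$. The objective in \eqref{eq:dual} is continuous and tends to infinity with $\lambda$, so it has a minimizer $\lambda_*$. Since $Pr_{\lambda_*}\le R_\eps(g)\le\delta$, we get $\hR_\eps(g)\le\lambda_*\eps+\hP r_{\lambda_*}\le R_\eps(g)+\Delta$.

For the reverse inequality, take any $\lambda\ge0$. If $Pr_\lambda\le\delta$, then $\lambda\eps+\hP r_\lambda\ge\lambda\eps+Pr_\lambda-\Delta\ge R_\eps(g)-\Delta$. If $Pr_\lambda>\delta$, then $\lambda<\lambda_*$, and by continuity some $\lambda'\in(\lambda,\lambda_*]$ has $Pr_{\lambda'}=\delta$. Hence $\lambda\eps+\hP r_\lambda\ge\hP r_{\lambda'}\ge\delta-\Delta\ge R_\eps(g)-\Delta$. Take the infimum over $\lambda$.
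\end{proof}

\subsection{Proof of the upper bound}

We first control a single link of the chain, uniformly in $\lambda$. We discretize $\lambda$ according to the means of the dual functions, so the length of its range plays no role.

\begin{lemma}\label{lem:link}
Let $g,g'$ be bounded and continuous with $0\le g'\le g\le g'+b$, where $b>0$. Let $0<m\le\delta$ and $L\ge1$. Put $f_\lambda=r_\lambda(g)-r_\lambda(g')$ and $\Lambda=\{\lambda\ge0:Pr_\lambda(g)\le\delta\}$. With probability at least $1-46(\delta/m)e^{-L}$,
\[
|(\hP-P)f_\lambda|\le C\bigg(\sqrt{\frac{(Pf_\lambda+m)\,bL}n}+\frac{bL}n\bigg)\quad\text{for all }\lambda\in\Lambda.
\]
\end{lemma}

\begin{proof}
The function $\psi(\lambda)=Pr_\lambda(g)+Pr_\lambda(g')$ is nonincreasing and maps $\Lambda$ into $[0,2\delta]$. Let $\tau_j=m2^{-j}$ for $j\ge0$. The \emph{cells of level $j$} are the nonempty sets $\{\lambda\in\Lambda:i\tau_j\le\psi(\lambda)<(i+1)\tau_j\}$, $i=0,1,\dots$. They are intervals, there are at most $3\delta/\tau_j$ of them, and for $j\ge1$ each lies in a parent cell of level $j-1$.

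For a cell $I$ of level $j$, let $l_I=\inf_{\lambda\in I}f_\lambda$ and $U_I=\sup_{\lambda\in I}f_\lambda$. These functions take values in $[0,b]$, and they are measurable by continuity in $\lambda$. The difference $U_I-l_I$ is at most the sum of the oscillations of $r_\lambda(g)$ and $r_\lambda(g')$ over $I$. Both are nonincreasing in $\lambda$, so by monotone convergence the mean of that sum is the oscillation of $\psi$ over $I$. Therefore
\begin{equation}\label{eq:width}
P(U_I-l_I)\le\tau_j.
\end{equation}

Let $\beta_j=b(L+j)/n$. By Bernstein's inequality, a fixed function $w$ with values in $[0,b]$ satisfies
\begin{equation}\label{eq:bernstein}
|(\hP-P)w|\le\sqrt{2\beta_jPw}+\beta_j
\end{equation}
with probability at least $1-2e^{-L-j}$. For every $j$ and every cell $I$ of level $j$, apply \eqref{eq:bernstein} to $U_I-l_I$ and to $l_I-l_{I'}$, where $I'$ is the parent of $I$ and $l_{I'}=0$ if $j=0$. The total failure probability is at most
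\[
12(\delta/m)e^{-L}\sum\nolimits_{j\ge0}(2/e)^j\le46(\delta/m)e^{-L}.
\]

Assume that none of these inequalities fails. Fix $\lambda\in\Lambda$, and write $l_j,U_j$ for the functions of its cell of level $j$. Let $j_*$ be the first $j$ with $\tau_j\le\beta_j$, and let $e_j=\sqrt{\tau_j\beta_j}$. Decompose
\[
f_\lambda=l_0+\sum_{j=1}^{j_*}(l_j-l_{j-1})+(f_\lambda-l_{j_*}).
\]
We have $Pl_0\le Pf_\lambda$, and \eqref{eq:width} gives $P(l_j-l_{j-1})\le\tau_{j-1}=2\tau_j$. The last term lies between $0$ and $U_{j_*}-l_{j_*}$. By \eqref{eq:width} and \eqref{eq:bernstein}, its means under $P$ and $\hP$ both lie in $[0,4\beta_{j_*}]$. Thus
\[
|(\hP-P)f_\lambda|\le\sqrt{2\beta_0Pf_\lambda}+\beta_0+\sum_{j=1}^{j_*}(2e_j+\beta_j)+4\beta_{j_*}.
\]
For $1\le j\le j_*$ we have $\beta_j\le2\beta_{j-1}\le2e_{j-1}$, because $L\ge1$ and $\tau_{j-1}>\beta_{j-1}$. The right side is therefore at most $\sqrt{2\beta_0Pf_\lambda}+5\beta_0+12\sum_{j\ge0}e_j$. Finally, $\sum_je_j\le\sqrt{m\beta_0}\sum_j2^{-j/2}\sqrt{1+j}\le C\sqrt{m\beta_0}$.
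\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\cG=\{ad_h:h\in\cH,\ a\in[0,1],\ \|ad_h\|_\infty\le B\}$. We show that, with probability at least $1-t$,
\begin{equation}\label{eq:goal}
|(\hP-P)r_\lambda(g)|\le C\delta(\eta+\eta^2)\quad\text{for all }g\in\cG\text{ and }\lambda\ge0\text{ with }Pr_\lambda(g)\le\delta.
\end{equation}
This implies the theorem. Given $h$ and a positive $\eps\ge\eps_0$, let $a=\delta/\max\{R_\eps(h),\delta\}$ and $g=ad_h$. Then $R_\eps(g)=aR_\eps(h)\le\delta$ and $\|g\|_\infty\le D_\cY$. Proposition \ref{prop:osc} gives $\|g\|_\infty\le2\kappa\delta$, so $g\in\cG$. Apply Lemma \ref{lem:transfer} and divide by $a$.

\paragraph{An increasing chain} Let $0<u\le B$ and take a minimal $u$-cover of $\cD$. If $ad_h\in\cG$ and $\tilde g$ is a center within $u$ of $d_h$, then $a\tilde g$ is within $u$ of $ad_h$ and has norm at most $B+u$. Shrink $a\tilde g$ so that its norm is rounded down to a multiple of $u$. This shows that $\cG$ has a $2u$-cover by at most $3(B/u)e^{H(u)}$ bounded continuous functions.

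For $g\in\cG$, let $\pi_kg$ be a nearest element of this cover for $u=u_k$. Define
\[
g_{-1}=0,\qquad g_k=\max\{g_{k-1},\ \pi_kg-2u_k\}\quad(k\ge0).
\]
Then $g-4u_k\le g_k\le g$ and $0\le g_{k-1}\le g_k\le g_{k-1}+8u_k$. As $g$ ranges over $\cG$, the pair $(g_{k-1},g_k)$ takes at most $\prod_{j\le k}3\cdot2^je^{H(u_j)}$ values. Apply Lemma \ref{lem:link} to each of these pairs with
\[
b=8u_k,\qquad m=\delta2^{-k},\qquad L=L_k\triangleq\sum_{j=0}^kH_t(u_j)+6(k+1)^2.
\]
The failure probability at index $k$ is at most
\[
46\cdot2^k\cdot3^{k+1}2^{k(k+1)/2}e^{-6(k+1)^2}\,t\le2^{-k-1}t.
\]
So all these applications succeed with probability at least $1-t$, and we work on that event.

Fix $g\in\cG$ and $\lambda$ with $Pr_\lambda(g)\le\delta$. Then $Pr_\lambda(g_k)\le\delta$ for all $k$. The links $f_k=r_\lambda(g_k)-r_\lambda(g_{k-1})$ take values in $[0,8u_k]$. Since $r_\lambda(0)=0$, the series $\sum_{k\ge0}f_k$ converges uniformly to $r_\lambda(g)$. With $\mu_k=Pf_k+\delta2^{-k}$, we obtain
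\begin{equation}\label{eq:links}
|(\hP-P)f_k|\le C\bigg(\sqrt{\frac{\mu_ku_kL_k}n}+\frac{u_kL_k}n\bigg),\qquad\sum_{k\ge0}\mu_k\le3\delta,\qquad\mu_k\le9u_k.
\end{equation}
Let $q$ be the first index with $u_q<2\delta$. We treat $k<q$ and $k\ge q$ separately.

\paragraph{Coarse scales} Let $A=\sum_{k<q}u_kL_k$. If $q=0$, then $A=0$. Otherwise, exchanging the order of summation gives $A\le2\sum_{j<q}u_jH_t(u_j)+CB$. For $j<q$ we have $u_{j+1}\ge\delta$ and $u_jH_t(u_j)\le2\int_{u_{j+1}}^{u_j}H_t$. Also $B\ge2\delta$ and $H_t\ge1$, so $B\le2\int_\delta^BH_t$. In both cases,
\[
A\le C\int_\delta^BH_t(u)\,du=Cn\delta\eta_1^2.
\]
By \eqref{eq:links} and the Cauchy--Schwarz inequality,
\[
\sum_{k<q}|(\hP-P)f_k|\le C\Big(\sqrt{3\delta A/n}+A/n\Big)\le C\delta(\eta_1+\eta_1^2).
\]

\paragraph{Fine scales} We have $|(\hP-P)f_k|\le Cu_k\phi(L_k)$. This follows from \eqref{eq:links} when $L_k\le n$, and from $0\le f_k\le8u_k$ when $L_k>n$. Setting $L_{-1}=0$, we have for $k\ge q$
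\[
L_k\le2L_{q-1}+\sum_{j=q}^kH_t(u_j)+12(k+1-q)^2.
\]
Subadditivity of $\phi$ and the geometric decay of $u_k$ give
\[
\sum_{k\ge q}u_k\phi(L_k)\le C\bigg(u_q\sqrt{\frac{L_{q-1}}n}+\sum_{j\ge q}u_j\phi(H_t(u_j))+\frac{u_q}{\sqrt n}\bigg).
\]
Since $u_qL_{q-1}\le A$, the first term in the parentheses is at most $\sqrt{2\delta A/n}\le C\delta\eta_1$. Since $\phi\circ H_t$ is nonincreasing, the second is at most $2\int_0^{2\delta}\phi(H_t(u))\,du\le4\delta\eta_2$. Since $H_t\ge1$, the third is at most $2\delta\eta_2$. Adding the coarse and fine scales proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the lower bound}

We reduce the problem to the estimation of means. We then use a two-point argument for the confidence term and Assouad's method, at all scales together, for the entropy terms. The testing inequalities are in Chapter 2 of \citet{tsybakov}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
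Let $\cZ$ be a finite set with a distinguished point $z_0$. Consider a finite class $\cF$ of functions $f:\cZ\to[0,B/8]$ and a finite set of laws $Q$ on $\cZ$ such that
\begin{equation}\label{eq:admissible}
f(z_0)=0,\qquad Q(\{z_0\})\ge1/2,\qquad Qf\le\delta/2\qquad\text{for all }f\text{ and }Q.
\end{equation}

\paragraph{Reduction} Let $\cX=(\cZ\times\{0,1\})\cup\{*\}$, partitioned into the blocks $\{z\}\times\{0,1\}$ and $\{*\}$. Points in the same block are at distance $0$, and points in different blocks are at distance $D$. We take $D=D_\cX$ if $\kappa\ge2$, and $D=\min\{\eps,D_\cX\}$ otherwise. Put $M=B/4$, so that $M\le\kappa\delta/2$. The models are
\[
h_f(z,0)=0,\qquad h_f(z,1)=f(z),\qquad h_f(*)=M\qquad(f\in\cF).
\]
The input is $(Z,1)$ with $Z\sim Q$.

From the point $(z,1)$, the largest change of output within its block is $f(z)$. The largest change outside its block is $M-f(z)$, which is at least $f(z)$. If $\kappa\ge2$, the adversary can move a mass $1/\kappa\le1/2$ between blocks. The extra gain per unit mass is $M-2f(z)\le M$, with equality at $z_0$. If $\kappa<2$, the adversary can move all the mass. Hence
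\[
R_\eps(h_f)=Qf+M/\kappa\quad\text{if }\kappa\ge2,\qquad R_\eps(h_f)=M-Qf\quad\text{if }\kappa<2.
\]
In both cases $R_\eps(h_f)\le\delta$, and estimating $R_\eps(h_f)$ is equivalent to estimating $Qf$. Moreover, $\|d_{h_f}-d_{h_{f'}}\|_\infty\le2\|f-f'\|_\infty$.

To obtain a metric, give distinct points in a block a distance $\zeta\in(0,D]$. A previously feasible plan becomes feasible again when it is given weight $\eps/(\eps+\zeta)$ in a mixture with the identity plan. So each $R_\eps(h_f)$ decreases by at most $\delta\zeta/\eps$. Taking $\zeta$ small enough affects only the constant $c$.

\paragraph{The confidence term} Let $s=\log(e/t)$ and $S_0=\min\{\delta,\sqrt{\delta Bs/n}\}$. Take $\cZ=\{z_0,z_1\}$ and the single function $f=(B/8)\mathbf 1_{\{z_1\}}$. Let $Q_0$ and $Q_1$ give $z_1$ the masses $p$ and $p(1+\xi)$, where
\[
p=\frac\delta{4B},\qquad\xi=\min\bigg\{1,\sqrt{\frac{\log(1/(4t))}{2np}}\bigg\}.
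\]
Then \eqref{eq:admissible} holds and the entropy is zero. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(Q_1^n\|Q_0^n)\le2n\xi^2p\le\log(1/(4t))$. By the Bretagnolle--Huber inequality, the two error probabilities of any test add up to at least $\frac12e^{-\mathrm{KL}}\ge2t$. The means $Q_0f$ and $Q_1f$ differ by $\delta\xi/32$, and $\log(1/(4t))\ge cs$ for $t\le1/8$. So under one of the two laws, any estimator errs by at least $cS_0$ with probability at least $t$.

\paragraph{A class with prescribed entropy} Let $m_k=\lfloor H(u_k)\rfloor$, $m_{-1}=0$ and $\nu_k=m_k-m_{k-1}\ge0$. Fix an integer $K$, to be chosen below. In the construction, $k$ ranges over the indices $0\le k\le K$ with $\nu_k\ge1$. Let
\[
\cZ=\prod_k\Big(\{\circ\}\cup\big(\{1,\dots,\nu_k\}\times\{\pm1\}\big)\Big),\qquad z_0=(\circ,\dots,\circ).
\]
For each array of signs $v=(v_{kj})_{k,\,j\le\nu_k}$, define
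\[
f_v(z)=\sum_k\frac{u_k}{16}\sum_{j=1}^{\nu_k}\mathbf 1\{z_k=(j,v_{kj})\}\in[0,B/8].
\]
To check the entropy, take $u>0$ and let $i\ge0$ be the first integer with $u_i\le u$. If $v$ and $v'$ agree at all indices $k<i$, then $2\|f_v-f_{v'}\|_\infty\le u_i/4\le u$. Hence $N(\cD,u)\le2^{m_{i-1}}$. This is at most $e^{H(u)}$, because either $i=0$ or $u<u_{i-1}$.

Choose weights $p_k\in(0,1]$ with $\sum_ku_kp_k\le2\delta$, and let $\xi_k=\frac14\min\{1,\sqrt{\nu_k/(np_k)}\}$. For an array of signs $\theta$, define $Q_\theta$ as follows. With probability $1/2$, return $z_0$. Otherwise draw the coordinates independently, with $z_k=\circ$ with probability $1-p_k$ and
\[
z_k=(j,\sigma)\quad\text{with probability}\quad\frac{p_k(1+\xi_k\sigma\theta_{kj})}{2\nu_k}.
\]
Then $Q_\theta f_v\le\sum_ku_kp_k/32$, so \eqref{eq:admissible} holds. With $w_k=u_kp_k\xi_k/(64\nu_k)$, the mean $Q_\theta f_v$ equals a constant plus $\sum_{k,j}w_kv_{kj}\theta_{kj}$. Therefore
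\begin{equation}\label{eq:hamming}
\max_v|Q_\theta f_v-Q_{\theta'}f_v|=2\,\Gamma(\theta,\theta'),\qquad\Gamma(\theta,\theta')\triangleq\sum_{k,j}w_k\mathbf 1\{\theta_{kj}\ne\theta'_{kj}\}.
\end{equation}
The largest value of $\Gamma$ is $S/256$, where
\[
S\triangleq\sum_ku_k\min\big\{p_k,\sqrt{p_k\nu_k/n}\big\}.
\]

\paragraph{Assouad's argument} Suppose $\theta$ and $\theta'$ differ only in the entry $(k,j)$. By convexity of the divergence and independence of the coordinates,
\[
\mathrm{KL}(Q_\theta\|Q_{\theta'})\le\frac{p_k}{\nu_k}\,\xi_k\log\frac{1+\xi_k}{1-\xi_k}\le\frac{4p_k\xi_k^2}{\nu_k}\le\frac1{4n}.
\]
By Pinsker's inequality, $Q_\theta^n$ and $Q_{\theta'}^n$ are within $1/2$ in total variation. If $\theta$ is uniformly random, any estimator $\hat\theta$ therefore gets each entry wrong with probability at least $1/4$. So the mean of $\Gamma(\hat\theta,\theta)$ is at least a quarter of its largest value. It follows that $\Gamma(\hat\theta,\theta)$ is at least an eighth of its largest value with probability at least $1/7$.

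Given estimates of the means $(Q_\theta f_v)_v$, let $\hat\theta$ be an array whose vector of means is closest to them in the maximum norm. By \eqref{eq:hamming} and the triangle inequality, the largest estimation error is at least $\Gamma(\hat\theta,\theta)$. Hence, under some $Q_\theta$, this error is at least $S/2048$ with probability at least $1/7\ge t$.

\paragraph{Choice of weights} Let $q$ now be the first integer with $u_q\le\delta$, so that $\delta/2<u_q\le\delta$. Let $A=\sum_{k\le q}u_k\nu_k$. For the indices in the construction, set
\[
p_k=u_q\nu_k/A\quad\text{if }k\le q,\qquad p_k=1\quad\text{if }k>q.
\]
Then $p_k\in(0,1]$ and $\sum_ku_kp_k\le2u_q\le2\delta$. As $K\to\infty$, the quantity $S$ increases to $S_1+S_2$, where
\[
S_1=\min\big\{u_q,\sqrt{u_qA/n}\big\},\qquad S_2=\sum_{k>q}u_k\phi(\nu_k).
\]
Choose $K\ge q$ such that $S\ge(S_1+S_2)/2$. The better of our two constructions forces an error of at least $c(S_0+S_1+S_2)$. (If $S_1+S_2=0$, only the first is needed.)

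It remains to compare this with $\delta\min\{\eta,1\}$. From here on, sums run over all integers in the stated range. For $u\ge u_k$ we have $H_t(u)\le m_k+2s$, and $m_k=\sum_{j\le k}\nu_j$. Thus
\[
\int_\delta^BH_t(u)\,du\le\sum_{k=1}^qu_k(m_k+2s)\le2A+2Bs,
\]
which gives $\delta\min\{\eta_1,1\}\le2S_1+2S_0$. The intervals $[u_k,2u_k]$, $k\ge q$, cover $(0,\delta]$. By subadditivity of $\phi$,
\[
\delta\eta_2\le\sum_{k\ge q}u_k\,\phi\Big(2s+m_q+\sum_{j=q+1}^k\nu_j\Big)\le2u_q\phi(2s)+2u_q\phi(m_q)+2S_2.
\]
Here $u_q\phi(2s)\le2S_0$ because $u_q\le\delta\le B$, and $u_q\phi(m_q)\le S_1$ because $u_qm_q\le A$. We conclude that $\delta\min\{\eta,1\}\le6(S_0+S_1+S_2)$.
\end{proof}

\subsection{Proof of the additive bound}

\begin{proof}[Proof of Proposition \ref{prop:additive}]
Write $D=D_\cY$ and $\cF=\{r_\lambda(d_h):h\in\cH,\ \lambda\ge0\}$. By \eqref{eq:dual}, the left side of the claim is at most $\sup_{f\in\cF}|(\hP-P)f|$. This supremum is measurable, because $\cD$ is separable and $r_\lambda$ is continuous in $\lambda$. Apply the bounded differences inequality, symmetrization and Dudley's bound to each of the two one-sided suprema. With probability at least $1-t$,
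\begin{equation}\label{eq:dudley}
\sup_{f\in\cF}|(\hP-P)f|\le\frac{24}{\sqrt n}\sup_Q\int_0^{D/2}\sqrt{\log N_Q(u)}\,du+D\sqrt{\frac{\log(2/t)}{2n}}.
\end{equation}
Here $Q$ ranges over empirical laws of $n$ points, and $N_Q(u)$ is the $L_2(Q)$ covering number of $\cF$ with arbitrary centers. The integral stops at $D/2$ because the constant $D/2$ covers $\cF$ at that radius.

Fix $g\in\cD$ and $\lambda\le\lambda'$. Since $r_\lambda(g)\ge r_{\lambda'}(g)\ge0$,
\[
Q\big(r_\lambda(g)-r_{\lambda'}(g)\big)^2\le Qr_\lambda(g)^2-Qr_{\lambda'}(g)^2.
\]
For $u\le D$, split $[0,D^2]$ into $\lceil4D^2/u^2\rceil\le5D^2/u^2$ intervals of length at most $u^2/4$. For each interval that contains a value of $Qr_\lambda(g)^2$, select one such $\lambda$. The selected functions form a $(u/2)$-cover of $\{r_\lambda(g):\lambda\ge0\}$. The map $g\mapsto r_\lambda(g)$ is $1$-Lipschitz in the sup norm, so $N_Q(u)\le N(\cD,u/2)\cdot5D^2/u^2$. By Jensen's inequality,
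\[
\int_0^{D/2}\sqrt{\log(5D^2/u^2)}\,du\le\frac D2\sqrt{2+\log20}\le1.12\,D.
\]
The integral in \eqref{eq:dudley} is thus at most $2J(\cD)+1.12\,D$, and $24\cdot1.12<27$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:examples}}

If $R_\eps(h)=0$, then $d_h=0$ by Proposition \ref{prop:osc}, and \eqref{eq:mult} holds for $h$. In the upper bounds we may therefore assume $R_\eps(h)>0$.

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Take $\delta=1$ and $D_\cY=\infty$, so that $B=2\kappa$. Let $\cH'=\{h\in\cH:\|d_h\|_\infty\le B\}$. The map $h\mapsto\|d_h\|_\infty$ is a seminorm, and $\|d_h-d_{h'}\|_\infty\le\|d_{h-h'}\|_\infty$. By the volumetric covering bound, $H(u)=d\log(1+2B/u)$ bounds the entropy of $\{d_h:h\in\cH'\}$. Since $\int_0^BH\le2dB$, \eqref{eq:simple} gives $\eta^2\le C\kappa(d+\log(1/t))/n$. Under the stated condition on $n$, Theorem \ref{thm:upper} yields
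\[
|\hR_\eps(h)-R_\eps(h)|\le\gamma\max\{R_\eps(h),1\}\quad\text{for all }h\in\cH'.
\]
For any $h\in\cH$, the model $h/R_\eps(h)$ has regularizer $1$ and lies in $\cH'$ by Proposition \ref{prop:osc}. Homogeneity gives \eqref{eq:mult}.

For the converse, use the construction of Theorem \ref{thm:lower} with $\delta=1$, $D_\cY=2\kappa$ and $H\equiv d-1$. The class is either a single model or a family $h_{f_v}$ that is affine in $v\in\{\pm1\}^{d-1}$. In both cases it spans a space of real-valued functions of dimension at most $d$. We have $\eta^2\ge\eta_1^2\ge\kappa(d+\log(1/t))/n$. All the constructed models satisfy $R_\eps(h)\le1$, so an estimator with relative error at most $\gamma$ on their span has absolute error at most $\gamma$ on them. If the constant in the statement is small enough, Theorem \ref{thm:lower} shows that this fails with probability at least $t$ under some input law.
\end{proof}

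\begin{proof}[Proof of Proposition \ref{prop:relu}]
We use the following theorem of \citet{lls}. Let $\cF$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $V$, where $V\ge1$, and let $\alpha,\nu\in(0,1/2]$. If $n\ge C(V\log(1/\nu)+\log(1/t))/(\alpha^2\nu)$, then with probability at least $1-t$,
\[
|(\hP-P)f|\le\alpha(\hP f+Pf+\nu)\quad\text{for all }f\in\cF.
\]

Let $\cF=\{r_\lambda(ad_{h_\theta}):\theta\in\reals^W,\ a,\lambda\ge0,\ \|ad_{h_\theta}\|_\infty\le1\}$. These functions depend continuously on $(\theta,a,\lambda)$ in the sup norm, so there is no measurability issue. The condition $y<r_\lambda(ad_{h_\theta})(x)$ says that some $x'\in\cX$ satisfies $y<ad_{h_\theta}(x,x')-\lambda d_\cX(x,x')$. By the Tarski--Seidenberg theorem, it defines a semi-algebraic set of tuples $(x,y,\theta,a,\lambda)$. Semi-algebraic families have finite VC dimension \citep[Chapter 5]{dries}. So the pseudo-dimension of $\cF$ is bounded by some finite $V\ge1$ that does not involve $\eps$ or $P$.

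Take $\nu=\delta=1/(2\kappa)$ and $\alpha=\gamma/4$. If $f\in\cF$ and $Pf\le\delta$, then $\Delta=|(\hP-P)f|$ satisfies $\Delta\le\alpha(3\delta+\Delta)$, and so $\Delta\le\gamma\delta$. Given $h\in\cH$, let $g=\delta d_h/R_\eps(h)$. Then $R_\eps(g)=\delta$, and $\|g\|_\infty\le1$ by Proposition \ref{prop:osc}. Lemma \ref{lem:transfer} gives $|\hR_\eps(g)-\delta|\le\gamma\delta$, which is \eqref{eq:mult}.
\end{proof}

\end{document}
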